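# The Four-Thirds Cost of Replicable Estimation in a Finite Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicable estimation of a distribution on $k$ symbols needs $\Omega(k^2/(\alpha\rho)^2)$ samples, where $\alpha$ is the expected total-variation error and $\rho$ is the disagreement probability. Dewasurendra proved this using a continuum of distributions. We ask what happens when the data come from a population of $N$ individuals, and we determine the sample complexity up to universal constants. With replacement, and for $\alpha\rho N\ge1$, it is

$$\Theta\left(\min\left\{\frac{k^2}{(\alpha\rho)^2},\ \frac{N^{4/3}}{(\alpha\rho)^{2/3}}\right\}\right).$$

In a finite population, shared randomness can also be traded for data. For constant $\alpha,\rho$ and a large alphabet, a seed of $s$ bits gives sample complexity $\widetilde\Theta(\max\{N^2/2^s,N^{4/3}\})$. We also solve the problem without replacement, where a complete census is necessary until $N$ reaches order $k/(\alpha\rho)$.

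The main tool is an interpolation principle. It extends replicability from a grid of populations to a solid cube, separately for every seed. The divergence theorem then bounds the number of samples, and Brouwer's theorem bounds the number of seeds.

## 1 Introduction

Two laboratories survey a town of $N$ people. Each person has one of $k$ types, so the town has a histogram $x\in\mathbb Z_{\ge0}^k$ and a distribution $p=x/N$. Each laboratory knows $N$, draws $m$ people with replacement, and records only their types. Call an estimator $A$ *valid* if, for every such population,

$$\Pr_{r,S,S'}\{A(S;r)\ne A(S';r)\}\le\rho,\qquad \mathbb E_{r,S}\,d_{\rm TV}(A(S;r),p)\le\alpha. \tag{1}$$

Here $r$ is a common seed and $S,S'$ are the two independent samples. The first condition is the replicability of Impagliazzo et al. (2022).

If (1) must hold for every distribution on $[k]$, then $\Omega(k^2/(\alpha\rho)^2)$ samples are necessary (Dewasurendra, 2026). This cannot remain true for all finite populations. About $N^2\log(1/\rho)$ samples recover $x$ exactly with probability $1-\rho/2$, and exact answers agree. Accuracy alone needs only $O(N/\alpha)$ samples, whatever the alphabet. Where between $N$ and $N^2$ does replicability lie?

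Throughout, $k\ge2$, $N\ge N_0$, $0<\alpha\le\alpha_0$ and $0<\rho\le\rho_0$, for universal constants $N_0,\alpha_0,\rho_0$. We write

$$\varepsilon=\alpha\rho .$$

**Theorem 1 (Main result).** *The least sample size of a valid estimator is*

$$m^*\asymp\begin{cases}\min\{k^2/\varepsilon^2,\ N^{4/3}/\varepsilon^{2/3}\},&\varepsilon N\ge1,\\[2pt] N^2\log\big(2/(\varepsilon N)\big),&\varepsilon N<1.\end{cases}$$

The full quadratic cost therefore appears once $N$ is of order $k^{3/2}/\varepsilon$, and no earlier. On a large alphabet, replicability raises the exponent of $N$ from $1$ to $4/3$.

The saving over exact recovery comes from the seed. The next theorem measures what each shared bit is worth.

**Theorem 2 (Seeds and samples).** *Let $m_L^*$ be the least sample size when the seed is uniform on $L$ values, and put $J=\rho L$. Assume $\varepsilon N\ge1$ and $k\ge28\max\{1,J\}$.*

1. *If $J\le1$, then $m_L^*\asymp N^2\log(2/J)$.*
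2. *If $1\le J\le(\varepsilon N)^{1/2}$, then $m_L^*\asymp N^2/J$.*
3. *If $1\le J\le(\varepsilon N)^{2/3}$, then $cN^2/J\le m_L^*\le C(N^2/J)\log^2N$.*

Up to the logarithms, each additional bit halves the sample size until the rate of Theorem 1 is reached.

A laboratory that samples without replacement can take a census. Often it has no alternative.

**Theorem 3 (Without replacement).** *Suppose each laboratory independently draws $m\le N$ distinct people. A valid estimator exists if $\frac1m-\frac1N\le c\,\varepsilon^2/k^2$. None exists if $\frac1m-\frac1N>C\varepsilon^2/k^2$.*

In particular, at most $C(\varepsilon N/k)^2$ people can be left out. If $N\le ck/\varepsilon$, nobody can be left out.

**Why the continuous lower bound does not transfer.** Dewasurendra finds disagreement in thin shells around the cells of a partition. A finite set of populations could miss all of these shells. One might replace each of his distributions on $d$ symbols by the nearest population. In general, the replacement goes unnoticed only when $m\lesssim N^2/d^2$. At constant $\alpha,\rho$, this yields the bound $\min\{d^2,N^2/d^2\}\le N$, which shows no cost of replicability at all.

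**Approach.** We round a continuous parameter to a random nearby population, *independently for the two laboratories*. The two populations may be easy to distinguish. Nevertheless, a replicable estimator usually gives the same answer on both. The reason is that moves of one person within disjoint pairs of types have orthogonal likelihood ratios. The argument works up to $m\approx N^2/d$, and balancing this against $d^2$ gives $N^{4/3}$.

The matching estimator rounds the estimated counts to integers, takes their logarithms, and applies a shared randomized rounding. Its analysis rests on a sixth moment.

## 2 Related work

Bun et al. (2023) gave a replicable distribution estimator with $O(k^2\log(1/\rho)/\varepsilon^2)$ samples. The closest work to ours is Dewasurendra (2026), who matched this up to the logarithm. Hopkins et al. (2024) connected replicable mean estimation with isoperimetric tilings. Our upper bounds use the rounding scheme of Kindler et al. (2008). The log-free rate $k^2/\varepsilon^2$ follows directly from that scheme, and we claim no novelty for it.

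Finite parameter sets have been studied in replicable PAC learning. Larsen et al. (2026) prove a nearly $(\log|H|)^{3/2}$ lower bound for a finite class $H$. Zhang (2026) determines the rate for products of finite threshold chains, including a transition to logarithmic dependence on $1/\rho$. He also compresses seeds and proves a seed-dependent lower bound for a threshold chain. Those results concern labeled, realizable data, and his grid lower bound compares posterior kernels with Gaussian noise.

Dixon et al. (2023) study list size and seed length for coin biases, using topological lower bounds. Chen et al. (2026) determine the tradeoff between list size and samples for that problem, up to logarithms. Both works allow a continuum of biases.

The finite-population model is standard in the distinct-elements problem (Raskhodnikova et al., 2009). The case $m=N-1$ of Theorem 3 is close to the average sensitivity of Varma and Yoshida (2021). We know of no earlier study of replicable distribution estimation as a function of population size.

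## 3 Preliminaries

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Estimators return distributions on $[k]$. All their randomness belongs to the seed, so for a fixed seed they have finite range.

For a function $f$ on a finite set and a law $P$ on that set, put

$$\operatorname{dis}(f,P)=1-\sum_yP(f=y)^2=\sum_yP(f=y)\big(1-P(f=y)\big).$$

This is the probability that $f$ differs on two independent draws. It is concave in $P$, and it cannot increase when $f$ is composed with another map.

To turn a vector $v$ into a distribution, we take an $\ell_1$-nearest distribution $q$, with a fixed rule for ties. Then $d_{\rm TV}(q,p)\le\|v-p\|_1$ for every distribution $p$.

We use the following form of the rounding of Kindler et al. (2008). Appendix A recalls the proof.

**Lemma 4 (Shared rounding).** *For every finite $U\subset\mathbb R^k$ and $\gamma>0$, there is a random map $R:U\to\mathbb R^k$ such that $\|R(u)-u\|_\infty\le\gamma$ always, and*

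$$\Pr\{R(u)\ne R(v)\}\le\pi\|u-v\|_2/\gamma\qquad(u,v\in U).$$

## 4 An interpolation principle

Let $\{P_z:z\in\{0,\dots,w\}^d\}$ be laws on a finite set. For $\theta\in[0,1]^d$, round each $w\theta_i$ up or down, independently and without bias. Call the result $Z_\theta$, and let $\bar P_\theta=\mathbb E P_{Z_\theta}$. Mixing laws can create disagreement. The following proposition bounds how much.

**Proposition 5 (Grid to cube).** *Suppose that for every grid point $z$, every choice of grid neighbors $z^i\in\{z-e_i,z+e_i\}$, and every event $B$,*

$$\sum_{i=1}^d\big(P_{z^i}(B)-P_z(B)\big)^2\le\chi\,P_z(B)\big(1-P_z(B)\big). \tag{2}$$

*Then each map $\theta\mapsto\bar P_\theta(B)$ is $(w\sqrt\chi/2)$-Lipschitz in the Euclidean norm. Moreover, for every $f$ and $\theta$,*

$$\operatorname{dis}(f,\bar P_\theta)\le(1+\chi/4)\,\mathbb E\operatorname{dis}(f,P_{Z_\theta}). \tag{3}$$

*Proof.* Fix a unit cell containing $w\theta$. Write $Z=Z_\theta$ and $h(z)=P_z(B)$. Let $\Delta_i(Z)$ be the increment of $h$ along the edge of this cell that passes through $Z$ in direction $i$. By (2),

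$$\sum_i\Delta_i(Z)^2\le\chi h(Z)(1-h(Z))\le\chi/4.$$

The function $\bar P_\theta(B)$ is continuous, and inside the cell its $i$th partial derivative is $w\,\mathbb E\Delta_i(Z)$. Jensen's inequality gives the Lipschitz bound.

The Efron–Stein inequality gives

$$\operatorname{Var}h(Z)\le\frac14\,\mathbb E\sum_i\Delta_i(Z)^2\le\frac\chi4\,\mathbb E\,h(Z)(1-h(Z)).$$

Also $\bar P_\theta(B)(1-\bar P_\theta(B))=\mathbb E\,h(Z)(1-h(Z))+\operatorname{Var}h(Z)$. Summing over the events $B=\{f=y\}$ proves (3). ∎

Inequality (3) holds for each seed and each point, with no dependence on dimension. It therefore makes both of the following obstructions available.

**Lemma 6 (Two obstructions on the cube).** *Let $\{Q_\theta:\theta\in[0,1]^d\}$ be laws on a finite set whose event probabilities are $\Lambda$-Lipschitz in $\theta$.*

*(a) For every $\mathbb R^d$-valued function $Y$ and every $0<b\le3/4$,*

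$$\frac d6\le\frac2b\int\mathbb E_{Q_\theta}\|Y-\theta\|_1\,d\theta+\big(d+4b\Lambda\sqrt d\big)\int\operatorname{dis}(Y,Q_\theta)\,d\theta. \tag{4}$$

*(b) Let $Y_1,\dots,Y_L$ be $\mathbb R^d$-valued functions. Suppose that, for every $\theta$,*

$$\frac1L\sum_r\mathbb E_{Q_\theta}\|Y_r-\theta\|_1\le\frac d{32},\qquad\frac1L\sum_r\operatorname{dis}(Y_r,Q_\theta)\le\delta\le\frac1{64}.$$

*Then $\delta L\ge d/8$.*

Part (a) is a linear counterpart of Dewasurendra's average-distortion principle. Its proof replaces isoperimetry by an integration by parts, in the spirit of fingerprinting arguments (Dwork et al., 2015). Part (b) adapts the classical fixed-point bound on the dimension of a cube, as used by Lindenstrauss and Weiss (2000).

*Proof.* Put $h_y(\theta)=Q_\theta(Y=y)$ and $g_y=\min\{1,(4h_y-2)_+\}$. Then $g_y\le2h_y$, and at each point at most one $g_y$ is nonzero. Call $\theta$ *settled* if some $h_y(\theta)>3/4$. Near a settled point, the $g_y$ are constant and sum to one. At an unsettled point, $\operatorname{dis}(Y,Q_\theta)\ge1-\max_yh_y\ge1/4$.

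(a) Let $D=\int\operatorname{dis}(Y,Q_\theta)\,d\theta$. The unsettled set has measure at most $4D$, so $\sum_y\int\|\nabla g_y\|_2\le16\Lambda D$. Define the vector field

$$V_y(\theta)_i=\theta_i(1-\theta_i)\operatorname{clip}_{[-b,b]}(\theta_i-y_i).$$

It has norm at most $b\sqrt d/4$ and no flux through the boundary of the cube. Almost everywhere,

$$\operatorname{div}V_y\ge\sum_i\theta_i(1-\theta_i)-\Big(1+\frac1{4b}\Big)\|\theta-y\|_1\ge\sum_i\theta_i(1-\theta_i)-\frac{\|\theta-y\|_1}b.$$

The sum on the right has integral $d/6$ and maximum $d/4$. Hence

$$\frac d6-dD-\frac2b\int\mathbb E_{Q_\theta}\|Y-\theta\|_1\,d\theta\le\sum_y\int g_y\operatorname{div}V_y=-\sum_y\int\langle\nabla g_y,V_y\rangle\le4b\Lambda\sqrt d\,D.$$

(b) Define $g_{r,y}$ from $Y_r$ as above, and consider the continuous map

$$F(\theta)=\frac1L\sum_{r,y}g_{r,y}(\theta)\,y.$$

Each $\theta$ is unsettled for at most $4\delta L$ indices $r$. This has two consequences. First, $\|F(\theta)-\theta\|_1\le d/16+4\delta d\le d/8$. Second, the image of $F$ lies in finitely many affine subspaces of dimension at most $4\delta L$. Indeed, a settled index contributes one of finitely many vectors, and an unsettled index contributes a multiple of one of them.

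Fix $t\in[1/4,3/4]^d$. By Brouwer's theorem, the map $\theta\mapsto\operatorname{clip}_{[0,1]^d}(\theta+t-F(\theta))$ has a fixed point. At that point, $F_i(\theta)>t_i$ forces $\theta_i=0$, and $F_i(\theta)<t_i$ forces $\theta_i=1$. In either case $|F_i(\theta)-\theta_i|>1/4$. So $F(\theta)$ agrees with $t$ in at least $d/2$ coordinates.

If $4\delta L<d/2$, every projection of the image onto at least $d/2$ coordinates has measure zero. Then such agreement is possible only for a null set of $t$, a contradiction. ∎

## 5 A family of paired populations

Let $1\le d\le\min\{k/2,N/128\}$ be an integer, and assume $\alpha_0\le1/512$. Put $w=\lfloor N/(3d)\rfloor$, so that $w\ge N/(4d)$. Divide the population into $d$ blocks of fixed sizes, each at least $3w$. For $z\in\{0,\dots,w\}^d$, give $w+z_i$ members of block $i$ the type $(i,1)$, and give the others the type $(i,0)$. Every one of these types has at least $w$ members. Let $p_z$ be the resulting distribution and let $P_z=p_z^m$.

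### 5.1 Moves in different blocks are orthogonal

**Lemma 7.** *This family satisfies (2) with $\chi=e^{8md/N^2}-1$.*

*Proof.* Let $\ell_i=dP_{z^i}/dP_z$ and $\delta_i=p_{z^i}-p_z$. Summing over types $s$,

$$\mathbb E_{P_z}\ell_i\ell_j=\Big(1+\sum_s\frac{\delta_i(s)\delta_j(s)}{p_z(s)}\Big)^m.$$

For $i\ne j$, the supports of $\delta_i$ and $\delta_j$ are disjoint, so this equals one. For $i=j$, it is at most $(1+2/(Nw))^m\le1+\chi$. The functions $\ell_i-1$ are therefore centered and orthogonal, with squared norms at most $\chi$. Their inner products with $\mathbf 1_B-P_z(B)$ are $P_{z^i}(B)-P_z(B)$. Bessel's inequality gives (2). ∎

### 5.2 Accurate outputs locate the continuous parameter

Let $A$ be valid. From its output $q$, form $Y_i=(Nq(i,1)-w)/w$. Then $\|Y-z/w\|_1\le8d\cdot d_{\rm TV}(q,p_z)$. Each coordinate of $Z_\theta/w$ is within $1/(2w)$ of $\theta_i$ in expectation. Averaging over the seed, we obtain, for every $\theta$,

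$$\mathbb E_r\mathbb E_{\bar P_\theta}\|Y-\theta\|_1\le\beta d,\qquad\beta:=8\alpha+2d/N\le1/32.$$

By Proposition 5, the average disagreement under $\bar P_\theta$ is at most $(1+\chi/4)\rho$, and we may take $\Lambda=N\sqrt\chi/(6d)$. Average (4) over the seed, with $b=24\beta$. This gives

$$\frac1{12}\le\Big(1+\frac\chi4\Big)\Big(\rho+32\rho\sqrt\chi+\frac{128\,\varepsilon N\sqrt\chi}{d^{3/2}}\Big). \tag{5}$$

If the seed is uniform on $L$ values, Lemma 6(b) also gives

$$\Big(1+\frac\chi4\Big)\rho\ge\min\Big\{\frac1{64},\frac d{8L}\Big\}. \tag{6}$$

## 6 Proofs of the main theorems

### 6.1 The lower bounds

If $m\le N^2/(8d)$, then $\chi\le16md/N^2\le2$. For small $\rho_0$, inequality (5) then gives $\varepsilon\sqrt m\ge cd$. In all cases, therefore,

$$m\ge c\min\{N^2/d,\ d^2/\varepsilon^2\}. \tag{7}$$

**Theorem 1, with $\varepsilon N\ge1$.** Take $d=\min\{\lfloor k/2\rfloor,\lfloor(\varepsilon N)^{2/3}\rfloor\}$. Then $d\le\varepsilon N\le N/128$ and $d^2/\varepsilon^2\le N^2/d$. So (7) is the required bound.

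**Theorem 1, with $\varepsilon N<1$.** Take $d=1$. Inequality (7) gives $m\ge cN^2$, and (5) gives

$$e^{12m/N^2}\ge\frac c{\rho\max\{1,\alpha N\}}.$$

Two neighboring populations are at total-variation distance $1/N$. Choosing the one nearer to the output is a test whose two error probabilities are each at most $2\alpha N$. The KL divergence between their sample laws is at most $\log(1+\chi)=8m/N^2$. By the Bretagnolle–Huber inequality, the two errors sum to at least $\frac12e^{-8m/N^2}$. Hence

$$e^{8m/N^2}\ge\frac1{8\min\{1,\alpha N\}}.$$

Multiplying the two displays gives $e^{20m/N^2}\ge c/(\varepsilon N)$. Together with $m\ge cN^2$, this proves the claim.

**Theorem 2.** Take $d=\lceil13\max\{1,J\}\rceil$. The hypotheses give $d\le k/2$ and $d\le14\varepsilon N\le N/128$. If $m\le N^2/(8d)$, the left side of (6) is at most $3\rho/2$. This is smaller than both $1/64$ and $d/(8L)$, a contradiction. Thus $m\ge cN^2/\max\{1,J\}$.

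For $J\le1$, apply (6) again with $d=1$. It gives $e^{8m/N^2}\ge1/(64J)$, which supplies the logarithm.

### 6.2 The estimators

Let $\hat p$ be the empirical distribution. For the rate $k^2/\varepsilon^2$, apply Lemma 4 with $\gamma=\alpha/(2k)$, and return the distribution nearest to $R(\hat p)$. If $\mathbb E\|\hat p-p\|_2^2\le\sigma^2$, then

$$\text{error}\le\alpha/2+\sigma\sqrt k,\qquad\text{disagreement}\le4\pi k\sigma/\alpha. \tag{8}$$

So $\sigma\le\varepsilon/(4\pi k)$ suffices. With replacement, we may take $\sigma^2=1/m$. Without replacement, we may take $\sigma^2=2(1/m-1/N)$, which proves the upper bound in Theorem 3.

The other rates use integrality. Assume $\tau:=N/m\le1$, and let $\hat x_i$ be the integer nearest to $N\hat p_i$. Write $\lambda(x)=(\log(1+x_i))_{i\le k}$ and $\kappa=\Pr\{\hat x\ne x\}$.

**Lemma 8 (Integer rounding).** *We have $\kappa\le2e^{-m/(8N^2)}$ and*

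$$\mathbb E\|\hat x-x\|_1\le C\tau N\sqrt\kappa,$$

$$\mathbb E\|\lambda(\hat x)-\lambda(x)\|_1\le C\tau^2N,\qquad\mathbb E\|\lambda(\hat x)-\lambda(x)\|_2\le C\sqrt{\kappa\tau^3N}.$$

*Proof.* If $\hat x\ne x$, the empirical distribution function is wrong somewhere by at least $1/(4N)$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a deviation $t$ by $2e^{-2mt^2}$ (Massart, 1990). This gives the bound on $\kappa$.

Types with $x_i=0$ have no error. For the other types, put $\xi_i=|\hat x_i-x_i|$, and note that $\xi_i\le2|N\hat p_i-x_i|$. The binomial count $m\hat p_i$ has mean $x_i/\tau\ge1$, so its sixth central moment is at most $C(x_i/\tau)^3$. Therefore

$$\mathbb E\xi_i^6\le C(\tau x_i)^3,\qquad\mathbb E\xi_i^4\le C(\tau x_i)^2.$$

Since $\xi_i$ is an integer, its powers increase with the exponent. Minkowski's inequality now bounds the $L^2$ norm of $\sum_i\xi_i\le\sum_i\xi_i^2$ by $C\tau N$. Also,

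$$|\lambda(\hat x)_i-\lambda(x)_i|\le\frac{\xi_i}{1+\min\{\hat x_i,x_i\}}\le\frac{\xi_i(1+\xi_i)}{1+x_i}\le\frac{2\xi_i^2}{x_i}.$$

The left side has mean at most $2\mathbb E\xi_i^4/x_i\le C\tau^2x_i$. Its second moment is at most $4\mathbb E\xi_i^6/x_i^2\le C\tau^3x_i$. Sum these bounds using $\sum_ix_i=N$. The factors $\sqrt\kappa$ come from Cauchy–Schwarz, since all errors vanish when $\hat x=x$. ∎

Set $\gamma=\alpha/32$ and $y=R(\lambda(\hat x))$, where $R$ comes from Lemma 4 with $U=\lambda(\{0,\dots,N\}^k)$. Let $\tilde x_i$ be the integer nearest to $e^{y_i}-1$. Return the distribution nearest to $\tilde x/N$. This output is a function of $y$.

We have $|e^{y_i}-1-\hat x_i|\le2\gamma(1+\hat x_i)$. Thus $\tilde x_i=0$ when $\hat x_i=0$, and $|\tilde x_i-\hat x_i|\le8\gamma\hat x_i$ otherwise. It follows that $\|\tilde x-x\|_1\le\alpha N/4+2\|\hat x-x\|_1$ for every seed. Lemmas 4 and 8 give

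$$\text{error}\le\alpha/4+C\tau\sqrt\kappa,\qquad\text{disagreement}\le C\sqrt{\kappa\tau^3N}/\alpha. \tag{9}$$

Let $K$ be a large constant. If $\varepsilon N\ge1$ and $m\ge KN^{4/3}\varepsilon^{-2/3}$, then $\tau^3N\le\varepsilon^2/K^3$ and $\tau\le\varepsilon/K$. If $\varepsilon N<1$ and $m\ge KN^2\log(2/(\varepsilon N))$, then $\tau\le1/N$ and $\sqrt\kappa\le\varepsilon N/K$. In both cases, (9) shows that the estimator is valid.

This completes Theorem 1. Appendix B proves the upper bounds in Theorem 2, and Appendix C proves the lower bound in Theorem 3.

**Corollary 9 (The value of a shared bit).** *Fix $\alpha$ and $\rho$, and let $k\ge N$. With $s$ shared random bits, the sample complexity is $\max\{N^2/2^s,N^{4/3}\}$ up to a factor $O(\log^2N)$. The factor is $O(1)$ when $2^s\le\sqrt N$.*

This follows from Theorems 1 and 2, since an estimator may ignore surplus bits.

## 7 Discussion

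One quantity explains the first two theorems. With $m$ samples, as many as $N^2/m$ counts can each be uncertain by about one person. Those counts behave like continuous coordinates, and we know of no cheaper way to agree on them because, by Proposition 5, there is none. Agreement on $d=N^2/m$ such coordinates costs $d^2/\varepsilon^2$ samples and $d/\rho$ seed values. The first requirement gives $m\gtrsim N^{4/3}/\varepsilon^{2/3}$. The second gives $mL\gtrsim N^2/\rho$.

One gap remains. We do not know whether a logarithmic factor is necessary in Theorem 2 when $J\gg\sqrt{\varepsilon N}$. We have also not optimized running time, although the estimator for $J\le\sqrt{\varepsilon N}$ is efficient as it stands.

## A The rounding lemma

Let $F(t)=\prod_i\gamma^{-1}\cos^2(\pi t_i/(2\gamma))$ on $[-\gamma,\gamma]^k$. The coordinate scores of this density are independent and centered, with variance $\pi^2/\gamma^2$. Hence

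$$d_{\rm TV}\big(F(\cdot-u),F(\cdot-v)\big)\le\frac12\int|\langle\nabla F,u-v\rangle|\le\frac{\pi\|u-v\|_2}{2\gamma}.$$

Choose a box containing $U+[-\gamma,\gamma]^k$. The seed is a sequence of independent uniform points $(y_j,t_j)$ in the product of this box and $[0,\gamma^{-k}]$. Let $R(u)$ be the first $y_j$ with $t_j<F(y_j-u)$.

We have $R(u)=R(v)$ whenever the first point accepted for either input is accepted for both. This fails with probability at most twice the total-variation distance. ∎

## B Estimators with short seeds

The error bound in (9) uses only $\|y-\lambda(\hat x)\|_\infty\le\gamma$. Both constructions below preserve this property and have $\tau\le2\varepsilon/K$. It remains to bound their disagreement.

### B.1 A common shift

We use a shifted grid, as in Impagliazzo et al. (2022) and Dixon et al. (2023). For $r\in\{0,\dots,L-1\}$, put

$$R_r(u)_i=\gamma\big(\lfloor u_i/\gamma+r/L\rfloor-r/L\big).$$

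At most $1+L|u_i-v_i|/\gamma$ shifts separate two distinct numbers $u_i,v_i$. Compare each run with $R_r(\lambda(x))$. By Lemma 8, the disagreement is at most

$$\frac2L\,\mathbb E\|\hat x-x\|_1+\frac2\gamma\,\mathbb E\|\lambda(\hat x)-\lambda(x)\|_1\le C\Big(\frac{\tau N\sqrt\kappa}L+\frac{\tau^2N}\alpha\Big).$$

If $1\le J\le\sqrt{\varepsilon N}$ and $m\ge KN^2/J$, both terms in parentheses are at most $\rho/K$. If $J\le1$ and $m\ge KN^2\log(2/J)$, then $\tau\le2/(KN)$ and $\sqrt\kappa\le J$, so both terms are at most $2\rho/K$. This proves parts 1 and 2 of Theorem 2.

### B.2 Rounding only the heavy types

Let $1\le J\le(\varepsilon N)^{2/3}$ and $m\ge KN^2\log^2N/J$. Then $m\ge KN^{4/3}\varepsilon^{-2/3}$, and in particular $1/\tau\ge KN^{1/3}$. Put $B=1/(96\tau\log N)$.

The estimator lists the types with $\hat x_i>B$ in alphabet order. It rounds those coordinates of $\lambda(\hat x)$ using Lemma 4 in the corresponding dimension, and leaves the other coordinates unchanged. For now, the seed contains one rounding map for each dimension.

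Let $H=\{i:x_i>B\}$. If $1\le x_i\le2B$, a Chernoff bound gives

$$\Pr\{\hat x_i\ne x_i\}\le2e^{-1/(12\tau x_i)}\le2N^{-4}.$$

If $x_i>2B$, then $\hat x_i\le B$ requires $|N\hat p_i-x_i|\ge x_i/4$. This has probability at most $2e^{-1/(48\tau)}\le2N^{-4}$. At most $N$ types occur. So, except with probability $2N^{-3}$, the estimator selects exactly $H$ and has $\hat x_i=x_i$ outside $H$.

For a seed $R$, let

$$f(x_H,R)=\Pr_S\{R(\lambda(\hat x)_H)\ne R(\lambda(x)_H)\}.$$

This depends on the population only through the ordered list of counts $x_H$. That list has length at most $N/B\le96J/(K\log N)$. There are therefore at most $(N+1)^{N/B}\le e^{192J/K}$ possible lists, regardless of $k$. For each of them, Lemmas 4 and 8 give $\mathbb E_Rf(x_H,R)\le\rho/8$.

Following Newman (1991), draw $L$ independent seeds. For a fixed list, the average of $f$ over these seeds exceeds $\rho/4$ with probability at most $e^{-\rho L/24}=e^{-J/24}$. For large $K$, some choice of $L$ seeds therefore works for every list.

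Use a uniform seed from this choice. The disagreement is at most $2(\rho/4+2N^{-3})\le\rho$, because $\rho\ge\varepsilon\ge1/N$. This proves part 3. ∎

## C Sampling without replacement

Let $A$ be valid with $m<N$, and put $v=1/m-1/N$. We prove that $v\le C\varepsilon^2/k^2$. Neighboring sample laws no longer have likelihood ratios, so we construct a continuous family in another way and apply Lemma 6(a).

We may assume that $A$ depends only on the sample histogram. To see this, add to the seed an independent uniform ordering of every possible histogram, and run $A$ on that ordering. The error is unchanged. The disagreement is unchanged on distinct histograms and vanishes on equal ones.

Fix a small constant $\eta$. The constants $c,C$ below do not depend on $\eta$, and $\alpha_0,N_0$ are chosen after it. We may assume $m\ge1/\eta$. A smaller $m$ could be increased to $\lceil1/\eta\rceil$, and the conclusion for that sample size is impossible when $\alpha_0$ is small and $N_0$ is large. Define

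$$t=\min\{m,N-m\},\qquad d=\min\{\lfloor k/2\rfloor,\lfloor\eta m\rfloor\},$$

$$d_*=\min\{t,d\},\qquad a=\sqrt{t/d_*},\qquad w=\frac m{da}.$$

Then $m^2v\le t$, $a\le\sqrt{m/d}$, $w\ge\eta^{-1/2}$ and $\sqrt{dv}\le1/w$.

### C.1 A random population with independent swaps

Draw $\vartheta$ uniformly from $[0,1]^d$. Give each of the $N$ people, independently, a uniform block $i\in[d]$ and a uniform role, *signal* or *noise*. Each person then receives a bit, which is Bernoulli$(\vartheta_i)$ for signal and fair for noise. A person's type consists of the block and the bit. By exchangeability, the first $m$ people form a uniform sample given the population histogram $x$.

In block $i$, let $\ell_i$, $s_i$ and $t_i$ count the sampled signal, sampled noise and unsampled noise people. Match the first $\nu_i=\min\{s_i,t_i\}$ members of the last two groups. *Swapping* the block exchanges the bits in all its matched pairs. This preserves the joint law and fixes $x$.

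The number of sampled people of type $(i,1)$ can be written as

$$n_i=u_i+c_i+a_i\sigma_i.$$

Here $u_i$ is the signal contribution. The numbers $c_i$ and $c_i+a_i$, with $a_i\ge0$, are the two noise contributions related by the swap. The bit $\sigma_i$ records which one occurs. If $a_i=0$, take $\sigma_i$ to be a fresh fair bit.

Given the blocks, the roles and all $(c_i,a_i)$, the $u_i$ are independent and uniform on $\{0,\dots,\ell_i\}$. Let $W$ consist of all these data, including $u$. By the swap symmetry, $\sigma$ is uniform given $(W,x)$. The sample histogram is a function of $(W,\sigma)$. Concavity of disagreement therefore gives

$$\mathbb E\operatorname{dis}\big(A(\cdot\,;r),\ \text{law of the sample histogram given }W\big)\le\rho. \tag{10}$$

### C.2 Many blocks are active

Call block $i$ *active* if $m/(4d)\le\ell_i\le m/d$ and $a/4\le a_i\le12a$. Let $T$ be the set of active blocks. Each active block contains a matched pair, so $|T|\le d_*$. We claim that

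$$\mathbb E|T|\ge d_*/576. \tag{11}$$

By Chebyshev's inequality, $\ell_i$ and $s_i$ both lie in $[m/(4d),m/d]$ with probability at least $1/2$. They are independent of $t_i\sim\mathrm{Bin}(N-m,1/(2d))$.

Suppose $t\le d$. Then $t=N-m$ and $a=1$. We have $\Pr\{t_i=1\}\ge t/(4d)$, and a single matched pair gives $a_i=1$ with probability $1/2$. So the block is active with probability at least $t/(16d)$.

Suppose $t>d$. The Paley–Zygmund inequality gives $t_i\ge(N-m)/(4d)$ with probability at least $1/12$. Together with the bound on $s_i$, this implies $\nu_i\ge a^2/4$. Given the blocks and roles, $\mathbb Ea_i^2=\nu_i/2$ and $\mathbb Ea_i^4\le3\nu_i^2/4$. So $a_i^2\ge\nu_i/4$ with conditional probability at least $1/12$. These events occur together with probability at least $1/288$. Unconditionally, $\mathbb Ea_i^2\le a^2/4$, so $\Pr\{a_i>12a\}\le1/576$. This proves (11).

The estimator cannot concentrate its errors on $T$. An active block must contain an unsampled person, and the blocks of unsampled people are independent of the sample. Hence

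$$\Pr\{i\in T\mid S,r\}\le\min\{1,(N-m)/d\}=d_*/d. \tag{12}$$

### C.3 Completion of Theorem 3

Condition on the blocks, the roles, all $(c_i,a_i)$, the $u_i$ for $i\notin T$, and the residues $u_i\bmod a_i$ for $i\in T$. For $i\in T$, we then have

$$n_i=e_i+a_i(j_i+\sigma_i),$$

where $e_i$ is fixed and the $j_i=\lfloor u_i/a_i\rfloor$ are independent and uniform on sets $\{0,\dots,w_i-1\}$. Since $|a_iw_i-\ell_i|\le a_i$ and $\eta$ is small, $a_iw_i\asymp m/d$ and $w_i\asymp w$.

We can generate the same variables from a uniform $\theta\in[0,1]^T$. Put $j_i=\lfloor w_i\theta_i\rfloor$ and, independently for each $i\in T$, draw

$$\sigma_i\sim\mathrm{Bernoulli}\Big(\sin^2\big(\tfrac\pi2(w_i\theta_i-j_i)\big)\Big).$$

The other $\sigma_i$ remain fair. Averaging over the fractional parts of $w_i\theta_i$ restores the original joint law.

Let $Q_\theta$ be the law of the sample histogram given $\theta$. It is continuous across cell boundaries, because only $j_i+\sigma_i$ matters. Within a cell, its coordinate scores are independent and centered, with variances $\pi^2w_i^2$. Its event probabilities are therefore $Cw$-Lipschitz. Conditioning on $\theta$ refines conditioning on $W$, so by (10) and concavity the expected disagreement is at most $\rho$.

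From the output $q$, form $Y_i=(mq(i,1)-e_i)/(a_iw_i)$ for $i\in T$. Then

$$|Y_i-\theta_i|\le Cd\,|q(i,1)-n_i/m|+C/w.$$

Moreover,

$$\mathbb E\sum_{i\le d}|q(i,1)-n_i/m|\le2\alpha+\mathbb E\|\hat p-p\|_1\le2\alpha+2\sqrt{dv}\le2(\alpha+1/w).$$

By (12), the expected value of $\sum_{i\in T}|Y_i-\theta_i|$ is at most $Cd_*(\alpha+1/w)$.

Apply (4) in dimension $|T|\le d_*$, noting that it is trivial when $T$ is empty. Average over the conditioning and the seed, and use (11):

$$cd_*\le\frac{Cd_*(\alpha+1/w)}b+\big(d_*+Cbw\sqrt{d_*}\big)\rho.$$

Choose $b$ to be a large constant multiple of $\alpha+1/w$, so that the first term on the right is at most $cd_*/2$. Small $\eta$ and $\alpha_0$ ensure $b\le3/4$. For small $\rho_0$, we conclude that

$$c\le\frac{\varepsilon w}{\sqrt{d_*}}=\frac{\varepsilon m}{d\sqrt t}\le\frac\varepsilon{d\sqrt v}.$$

If $d=\lfloor\eta m\rfloor$, then $\varepsilon m/(d\sqrt t)\le2\varepsilon/\eta$, which is smaller than $c$ for small $\alpha_0$. Hence $d=\lfloor k/2\rfloor$, and $v\le C\varepsilon^2/k^2$. ∎
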